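\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\F}[1]{\mathbf{F}_{#1}}
\newcommand{\G}[1]{\mathbf{G}_{#1}}
\newcommand{\X}[1]{\mathbf{X}_{#1}}
\newcommand{\U}[1]{\mathbin{\mathbf{U}_{#1}}}
\newcommand{\W}{\mathbin{\mathbf{W}}}
\newcommand{\PP}[1]{\mathbf{P}_{#1}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathit{err}}
\newcommand{\safe}{\mathit{safe}}
\newcommand{\live}{\mathit{live}}
\newcommand{\done}{\mathit{done}}
\newcommand{\wait}{\mathit{wait}}
\newcommand{\Done}{\mathit{Done}}
\newcommand{\Off}{\mathit{Off}}
\newcommand{\Frame}{\mathit{Frame}}
\newenvironment{sketch}{\par\smallskip\noindent\emph{Proof sketch.} }{\par\smallskip}
\newenvironment{proofof}[1]{\par\medskip\noindent\emph{Proof of #1.} }{\qed\par\medskip}

\begin{document}
\title{The Satisfiability Problem for Probabilistic CTL with Bounds Close to One}
\author{Claude}
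\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study satisfiability and finite satisfiability of probabilistic CTL (PCTL) with arbitrary nesting of the next- and unbounded until-operators, but with probability bounds close to one: in negation normal form, every bound other than $>0$ is at least $1-\eps$. There are constants $C>c>0$ such that, for formulae with $n$ subformulae, both problems are EXPTIME-complete if $\eps=2^{-Cn}$ and undecidable if $\eps=2^{-cn}$. For PCTL$^*$, both are in 2EXPTIME if $\eps=2^{-2^{Cn}}$. Decidability comes from a gap theorem. A satisfiable formula in the decidable range stays satisfiable however its bounds in $(0,1)$ are changed within $(0,1)$, and if it has a finite model, then one finite graph serves all these choices. For unrestricted bounds, we determine exactly which sets of parameter values can make a fixed PCTL formula satisfiable and finitely satisfiable.
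\end{abstract}

\section{Introduction}

Probabilistic CTL (PCTL) \cite{HJ} describes Markov chains by bounding the probabilities of path properties, and it allows such statements to be nested. Its \emph{qualitative} part \cite{HS} compares probabilities only with $0$ and $1$. Its extension PCTL$^*$ admits all path properties of linear temporal logic. As an example, the formula
\begin{equation}\label{eq:up}
\mathit{up}\;\wedge\;\G{=1}(\mathit{up}\to\X{\geq q}\,\mathit{up})\;\wedge\;\F{=1}\neg\mathit{up}
\end{equation}
describes a component that survives each step with probability at least $q$, but almost surely fails in the end. It has a model for every $q<1$ and none for $q=1$.

In this paper, we consider the \emph{satisfiability problem}, which asks for a countable model of a given formula, and the \emph{finite satisfiability problem}, which asks for a finite one. Chodil and Ku\v cera proved both undecidable \cite{CK24,CK25}. The known decidable cases of quantitative PCTL restrict the operators, their nesting, or the size of the model. We restrict only the numbers. The formulae that we treat are
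\begin{itemize}
\item of arbitrary structure, so that quantitative requirements may be imposed again and again along a run, and
\item of small error, i.e., in negation normal form each of their quantitative requirements has to hold with probability close to one.
\end{itemize}

Three lines of work are closest to ours. Firstly, both problems are EXPTIME-complete for qualitative PCTL \cite{BFKK}, which is the case of error zero. Formula~\eqref{eq:up} shows that a small error cannot be rounded to zero. Secondly, K\v ret\'insk\'y and Rotar \cite{KR} studied fragments with arbitrary bounds on the operators $\F{}$ and $\G{}$. They identified the \emph{controlled repeated choice}, a disjunction of quantitative formulae under $\G{=1}$, as the obstacle to further progress. For the fragment $\F q,\G1,\vee$, which expresses this pattern, they asked whether a model can keep its shape when the bounds change, so that only its probabilities need adapting. That question is our starting point. Thirdly, \cite{CK21} decides finite satisfiability for further fragments, and \cite{CK24} gives a formula with next- and step-bounded operators whose smallest models become arbitrarily large as its bounds vary.

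\textbf{Our contribution} consists of the following results. Here $n$ is the number of subformulae, and a bound is \emph{proper} if it lies strictly between $0$ and $1$.
\begin{itemize}
\item We prove a gap theorem. If a PCTL formula whose proper bounds are at least $1-2^{-Cn}$ is satisfiable, then it is satisfiable for every choice of the proper bounds. If it is finitely satisfiable, a single finite graph carries models for all the choices. For PCTL$^*$, the same holds from $1-2^{-2^{Cn}}$ on.
\item For such formulae, (finite) satisfiability is EXPTIME-complete for PCTL and in 2EXPTIME for PCTL$^*$. So is the question whether an arbitrary formula is (finitely) satisfiable for every choice of its proper bounds.
\item For PCTL, the range is optimal up to the constant. For some $c>0$, both problems are undecidable for proper bounds of at least $1-2^{-cn}$.
\item For unrestricted bounds, we characterize the sets of parameter values for which a fixed PCTL formula is (finitely) satisfiable. All of them arise already in $\F q,\G1,\vee$. Hence the question of \cite{KR} has a negative answer in general, while a suitable shape does exist under the hypothesis of the gap theorem.
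\end{itemize}

The decidable class is not closed under negation, and we have not optimized the constant $C$. The main text explains the arguments, and the Appendix contains the full proofs.

\subsection{Further related work}

Satisfiability of \emph{qualitative} probabilistic logics was first decided in \cite{LS,HS}. We borrow from \cite{BFKK} the idea of describing an infinite model by a finite graph in which some transitions become ever less likely. On the quantitative side, decidability is also known for step-bounded formulae \cite{CKa} and for models of a given size \cite{BFS,CK21}.

Achieving an objective with probability arbitrarily close to one is called \emph{limit-sure} winning in games \cite{AHK} and the \emph{value 1 problem} for probabilistic automata, where it is undecidable \cite{GO}. Our operation $\sharp$ is inspired by the stabilization of matrices \cite{Simon} and by the Markov monoid of \cite{FGKO}. Those works concern one objective at the initial state, whereas we must control new objectives at every state. Transition matrices of automata and their use with Ramsey's theorem go back to B\"uchi \cite{Buchi}.

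Our \emph{negative results} use the central idea of \cite{CK24,CK25}: counter values are stored as extreme points of a convex set of probability vectors, so that averaging cannot corrupt them. The encoding below is different and is given in full.

\section{Preliminaries}

\subsection{Markov chains}

\begin{definition}[Markov chain]
A \emph{Markov chain} $M=(S,P,s_0,L)$ consists of a countable set $S$ of states, a stochastic matrix $P$ on $S$, an initial state $s_0$, and a labelling $L$ of the states with sets of atomic propositions. Its \emph{graph} retains the labelling, the initial state, and the pairs $(s,t)$ with $P(s,t)>0$.
\end{definition}

A \emph{run} is an infinite path of the graph, and $\pr_s$ is the usual measure on the runs from $s$. For a bounded function $r$ on $S$, we write $(Pr)(s)=\sum_tP(s,t)r(t)$. Almost every run of a finite chain enters a bottom strongly connected component (BSCC) \cite{BK}. We also use L\'evy's zero-one law \cite{Williams}.

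\begin{lemma}\label{lem:levy}
For every event $Z$, the conditional probability of $Z$ given the first $t$ states of the run converges almost surely to the indicator of $Z$.
\end{lemma}

\subsection{Probabilistic computation tree logic}

\begin{definition}[PCTL$^*$ and PCTL]
State formulae $\phi$ and path formulae $\Phi$ of PCTL$^*$ are given by
\begin{align*}
\phi&::=\mathit{true}\mid\mathit{false}\mid a\mid\neg a\mid\phi\wedge\phi\mid\phi\vee\phi\mid\PP{\rhd q}\Phi\\
\Phi&::=\phi\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid\X{}\Phi\mid\Phi\U{}\Phi\mid\Phi\W\Phi
\end{align*}
with $\rhd\in\{\geq,>\}$ and rational $q\in[0,1]$. Path formulae have their usual meaning on runs, $\W$ being the weak until, and $s\models\PP{\rhd q}\Phi$ iff $\pr_s(\Phi)\rhd q$. In PCTL, each argument of $\PP{}$ is $\X{}\psi$, $\psi\U{}\xi$ or $\psi\W\xi$ for state formulae $\psi,\xi$. A chain is a \emph{model} of $\phi$ if $s_0\models\phi$.
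\end{definition}

We put $\F{}\Phi=\mathit{true}\U{}\Phi$ and $\G{}\Phi=\Phi\W\mathit{false}$. We write $=1$ for $\geq1$, and $\F{\rhd q}\psi$ for $\PP{\rhd q}\F{}\psi$, and likewise for the other operators. Implications with a propositional premise are abbreviations. The size $|\phi|$ is the number of distinct state and path subformulae. Negations and upper bounds can be eliminated with a linear increase in size; for instance, $\F{\leq\eps}a$ becomes $\G{\geq1-\eps}\neg a$. Outside Section~\ref{ss:regions}, we exclude the trivial bounds $\geq0$ and $>1$.

\begin{definition}[Error and variants]
A bound $\rhd q$ is \emph{proper} if $0<q<1$. The \emph{error} $\err(\phi)$ is the maximum of $1-q$ over the proper bounds of $\phi$, and $0$ if there are none. A \emph{variant} of $\phi$ arises by replacing each occurrence of a proper bound with some proper bound. For $0<\eps<1$, the variant in which all proper bounds are $\geq1-\eps$ is denoted by $\phi[\eps]$.
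\end{definition}

The bounds $>0$ and $=1$ are thus left unchanged and do not count towards the error. All connectives are monotone. Hence $\phi$ implies $\phi[\eps]$ if $\err(\phi)\leq\eps$, and every variant is implied by $\phi[\eps]$ for all sufficiently small $\eps$.

\section{Results}

Table~\ref{tab} summarizes the results on decidability. Throughout, $C$ is a sufficiently large absolute constant, and
\[
\gamma(n)=2^{-Cn}\ \text{ for PCTL},\qquad\gamma(n)=2^{-2^{Cn}}\ \text{ for PCTL}^*.
\]
Sections~\ref{ss:general} and~\ref{ss:finite} prove the positive results. Section~\ref{ss:regions} describes how satisfiability can depend on unrestricted bounds, and Section~\ref{ss:sharp} adapts its construction to small errors.

\begin{table}
\centering
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
logic & error at most & satisfiability & finite satisfiability\\\hline
PCTL & $2^{-Cn}$ & EXPTIME-complete & EXPTIME-complete\\
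PCTL & $2^{-cn}$ & $\Sigma^1_1$-hard & $\Sigma^0_1$-hard\\
PCTL$^*$ & $2^{-2^{Cn}}$ & in 2EXPTIME & in 2EXPTIME\\\hline
\end{tabular}
\medskip
\caption{The two problems for formulae of size $n$ (Theorems~\ref{thm:general}, \ref{thm:finite} and~\ref{thm:sharp})}
\label{tab}
\end{table}

\subsection{Satisfiability for bounds close to one}\label{ss:general}

\begin{theorem}\label{thm:general}
If $\err(\phi)\leq\gamma(|\phi|)$ and $\phi$ is satisfiable, then every variant of $\phi$ is satisfiable. The following problems are EXPTIME-complete for PCTL and in 2EXPTIME for PCTL$^*$:
\begin{enumerate}
\item Given $\phi$ with $\err(\phi)\leq\gamma(|\phi|)$, is $\phi$ satisfiable?
\item Given any $\phi$, are all its variants satisfiable?
\end{enumerate}
\end{theorem}

A formula can impose a proper bound at every position of a run, so its errors cannot simply be added up. In a model of~\eqref{eq:up}, almost every run violates one of the requirements $\X{}\mathit{up}$. We show that it suffices to watch boundedly many positions of each run. A violation at any other position can be made arbitrarily unlikely by repeating a loop.

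\paragraph{Types and matrices.}
We fix $\phi[\eps]$ and let $n=|\phi|$. None of the following definitions depends on the value of $\eps$.

A \emph{type} is a set $\tau$ of state subformulae that contains neither $\mathit{false}$ nor a pair $a,\neg a$, contains both conjuncts of each of its conjunctions, and contains a disjunct of each of its disjunctions. Path formulae are evaluated on infinite words of types by reading their maximal state subformulae as propositions. Structural induction and monotonicity give the following.

\begin{lemma}\label{lem:types}
Let each state $s$ of a chain carry a type $\tau(s)$, and let $L(s)$ be the set of atomic propositions in $\tau(s)$. Suppose that, whenever $\PP{\rhd q}\Phi\in\tau(s)$, the word of types of a run from $s$ satisfies $\Phi$ with probability $\rhd q$. Then every state satisfies all formulae of its type.
\end{lemma}

We fix a nondeterministic B\"uchi automaton over types, with state set $Q$ and acceptance on transitions. For each subformula $\PP{\rhd q}\Phi$, it has a state $p_\Phi$ from which it accepts exactly the words that \emph{violate} $\Phi$. For PCTL$^*$, we can take $|Q|=2^{O(n)}$ \cite{VW}. For PCTL, we take a disjoint union of at most $n$ automata with at most three states each. A word \emph{avoids} $K\subseteq Q$ if it is accepted from no state of $K$.

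The \emph{matrix} $R(z)\in\{0,1,2\}^{Q\times Q}$ of a nonempty finite word $z$ has entry $0$ at $(p,p')$ if $z$ cannot lead from $p$ to $p'$, entry $2$ if it can do so through an accepting transition, and entry $1$ otherwise. These matrices form a finite semigroup $\mathcal R$ with $R(z)R(z')=R(zz')$. For $K\subseteq Q$, let $K\cdot R$ be the set of all $p'$ with $R[p,p']\neq0$ for some $p\in K$. For idempotent $E\in\mathcal R$, let
\[
\safe(E)=\{p\mid\text{there is no $p'$ with }E[p,p']\neq0\text{ and }E[p',p']=2\}.
\]
We use two standard facts throughout.
\begin{itemize}
\item A word $zw$ avoids $K$ iff $w$ avoids $K\cdot R(z)$.
\item If $E$ is idempotent and $R(z_i)=E$ for all $i$, then $z_1z_2\cdots$ avoids $K$ iff $K\subseteq\safe(E)$.
\end{itemize}

\paragraph{Certificates.}
A \emph{node} is a pair $v=(\tau_v,A_v)$ of a type and a set $A_v\subseteq Q$ such that $p_\Phi\in A_v$ whenever $\PP{=1}\Phi\in\tau_v$. We put
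\[
H_v=\{p_\Phi\mid\PP{\geq1-\eps}\Phi\in\tau_v\}.
\]
The set $A_v$ is to be avoided almost surely, and $H_v$ with high probability. Sequences of nodes are read as words through their types. There is an \emph{edge} from $u$ to $v$ if $A_u\cdot R(u)\subseteq A_v$. Let $V$ be the set of nodes and
\[
N=|V|\cdot|\mathcal R|\cdot2^{|Q|}.
\]
Then $N=2^{2^{O(n)}}$ for PCTL$^*$. For PCTL the matrices are block diagonal, so $|\mathcal R|\leq3^{9n}$ and $N=2^{O(n)}$.

\begin{definition}[Profiles]
The \emph{profiles} over $U\subseteq V$ form the least subset of $U\times\mathcal R\times2^Q\times U$ that contains
\begin{enumerate}
\item $\langle u,v\rangle=(u,R(v),H_v\cdot R(v),v)$ for every edge from $u$ to $v$ in $U$,
\item the product $(u,R,K,v)(v,R',K',w)=(u,RR',K\cdot R'\cup K',w)$ of any two matching profiles,
\item $e^\sharp=(u,E,K\cdot E,u)$ for every profile $e=(u,E,K,u)$ with idempotent $E$.
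\end{enumerate}
\end{definition}

A profile $(u,R,K,v)$ describes a random path that starts just after $u$, ends in $v$ and has matrix $R$. The requirements raised on it hold with high probability, provided that the rest of the run avoids $K$. The profile $e^\sharp$ repeats $e$ and stops with a small probability after each round. A requirement raised in a given round is then likely to be followed by a further round, which is why $K$ becomes $K\cdot E$.

\begin{definition}[Certificates]
A \emph{lasso from $u$} is a pair of profiles $(u,R,K,v)$ and $(v,E,K',v)$ such that $E$ is idempotent and
\[
K\cup K'\cup A_v\cdot R(v)\subseteq\safe(E).
\]
It \emph{protects} $B\subseteq Q$ if $B\cdot R\subseteq\safe(E)$. A node $u\in U$ is \emph{supported in $U$} if, with paths and profiles over $U$,
\begin{description}
\item[(S1)] some lasso from $u$ protects $H_u\cdot R(u)$, and
\item[(S2)] for each $\PP{>0}\Phi\in\tau_u$, there are a path $u=u_0,\dots,u_m$ with $m\geq0$ and a lasso from $u_m$ that protects $\{p_\Phi\}\cdot R(u_0\cdots u_m)$.
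\end{description}
A \emph{certificate} for $\phi$ is a set $U$ such that all its nodes are supported in $U$ and one of their types contains $\phi[\eps]$.
\end{definition}

\begin{example}
In~\eqref{eq:up}, let $v$ be a node with an edge to itself whose type contains $\mathit{up}$ and $\X{\geq1-\eps}\mathit{up}$. In every power of $\langle v,v\rangle$, the set $K$ contains the automaton state that accepts if the next letter lacks $\mathit{up}$. Thus no fixed number of repetitions allows the component to fail. Applying $\sharp$ to a power with idempotent matrix removes this state.
\end{example}

We now select the positions to be watched. For a path $v_0v_1\cdots$ in $U$, let $D_0=\emptyset$, and for $t\geq1$ let
\[
R_t=R(v_1\cdots v_t),\qquad D_t^+=(D_{t-1}\cup H_{v_t})\cdot R(v_t).
\]
Position $t\geq1$ is \emph{marked} if the triple $(v_t,R_t,D_t^+)$ has not occurred before. We put $D_t=D_t^+$ if $t$ is marked, and $D_t=D_{t-1}\cdot R(v_t)$ otherwise. At most $N$ positions are marked, whether $t$ is marked depends only on $v_1,\dots,v_t$, and
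\begin{equation}\label{eq:D}
D_t=\bigcup_{i\leq t,\ i\text{ marked}}H_{v_i}\cdot R(v_i\cdots v_t).
\end{equation}
The key lemma says that the unmarked positions can be disregarded.

\begin{lemma}\label{lem:mark}
For every path $v_0v_1\cdots$ in $U$ and every $t\geq1$, there is a profile $(v_0,R_t,K,v_t)$ over $U$ with $K\subseteq D_t$.
\end{lemma}
\begin{sketch}
An unmarked position closes a loop. We insert a power of that loop with $\sharp$ applied. This preserves the matrix and removes the requirements raised at the position.
\end{sketch}

\begin{lemma}\label{lem:sound}
If $\eps\leq1/(2n(N+1))$ and $\phi[\eps]$ is satisfiable, then $\phi$ has a certificate.
\end{lemma}
\begin{sketch}
The marked positions are stopping times. So all their requirements hold with probability at least $1/2$, from every state. Almost every run therefore has infinitely many suffixes with this property. Ramsey's theorem, applied to these suffixes, and Lemma~\ref{lem:mark} yield the lassos.
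\end{sketch}

\begin{lemma}\label{lem:build}
If $\phi$ has a certificate, then $\phi[\eps]$ is satisfiable for every $\eps\in(0,1)$.
\end{lemma}
\begin{sketch}
Each lasso becomes a finite chain in which every $\sharp$-loop is left with a small probability $\eta$. To meet the bounds $>0$, we jump between these chains with probability $\theta_t$ at time $t$, where $\sum_t\theta_t$ is small.
\end{sketch}

\begin{proofof}{Theorem~\ref{thm:general}}
For large $C$ we have $\gamma(n)\leq1/(2n(N+1))$. By Lemmas~\ref{lem:sound} and~\ref{lem:build}, the formula $\phi[\gamma(n)]$ is satisfiable iff $\phi$ has a certificate iff all variants of $\phi$ are satisfiable. If $\err(\phi)\leq\gamma(n)$, these conditions are also equivalent to the satisfiability of $\phi$.

Being supported is monotone in $U$. Hence repeatedly deleting unsupported nodes from $V$ yields the greatest set in which all nodes are supported. There are at most $|V|N$ profiles, which can be computed by saturation, and (S2) is a reachability question in $U\times2^Q$. The running time is thus $2^{O(n)}$ for PCTL and $2^{2^{O(n)}}$ for PCTL$^*$. Both problems contain satisfiability of qualitative PCTL, which is EXPTIME-hard \cite{BFKK}.
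\end{proofof}

\subsection{Finite satisfiability for bounds close to one}\label{ss:finite}

Small errors do not make the two problems coincide. Like its qualitative version in \cite{BFKK}, the formula $\G{\geq q}(\neg a\wedge\F{>0}a)$ is satisfiable for every $q\in(0,1)$, but only in infinite chains. For finite models we obtain a gap of the same order and, in addition, a uniform shape.

\begin{theorem}\label{thm:finite}
If $\err(\phi)\leq\gamma(|\phi|)$ and $\phi$ is finitely satisfiable, then one can compute a finite graph such that every variant of $\phi$ has a model with this graph and with rational probabilities. The two problems of Theorem~\ref{thm:general}, with finite satisfiability in place of satisfiability, are EXPTIME-complete for PCTL and in 2EXPTIME for PCTL$^*$.
\end{theorem}

Call a path formula \emph{open} if $\W$ occurs only inside its state subformulae. Call $\phi$ \emph{finitary} if each subformula $\PP{\rhd q}\Phi$ either has an open $\Phi$ or is $\G{=1}\psi$ for a state formula $\psi$.

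\begin{lemma}\label{lem:finitary}
From $\phi$ one can compute a finitary formula $\phi^\circ$ of the same logic and of size $O(|\phi|)$ such that $\phi[\eps]$ and $\phi^\circ[\eps]$ have the same finite models for all $\eps$.
\end{lemma}
\begin{sketch}
In a finite chain, almost every run satisfying $\G{}\Phi$ reaches a state from which $\G{}\Phi$ holds almost surely. This turns each $\W$ into a $\U{}$.
\end{sketch}

\begin{lemma}\label{lem:homog}
From a certificate for a finitary formula $\phi$ one can compute a finite graph that carries, for every $\eps$, a model of $\phi[\eps]$ with rational probabilities.
\end{lemma}
\begin{sketch}
Open formulae are witnessed by finite prefixes. The jump probability in Lemma~\ref{lem:build} can therefore be a small constant, and the model need not record the time.
\end{sketch}

\begin{proofof}{Theorem~\ref{thm:finite}}
Choose $C$ so large that Lemma~\ref{lem:sound} applies to $\phi^\circ$ with $\eps=\gamma(|\phi|)$. If $\phi[\eps]$ has a finite model, then $\phi^\circ[\eps]$ is satisfiable, so $\phi^\circ$ has a certificate. Conversely, by Lemmas~\ref{lem:finitary} and~\ref{lem:homog}, such a certificate yields one finite graph for all variants of $\phi$. Both problems are thus decided by searching for a certificate for $\phi^\circ$. Finite satisfiability of qualitative PCTL is EXPTIME-hard \cite{BFKK}.
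\end{proofof}

\begin{example}
A quantitative version of the controlled repeated choice in \cite{KR} is
\[
\G{=1}\bigl(\F{=1}(a\wedge\F{\geq q}\neg a)\vee a\bigr)\wedge\F{=1}\G{=1}a\wedge\neg a .
\]
It is unsatisfiable for $q=1$, and the three-state graph given there serves every $q\in(0,1)$. By Theorem~\ref{thm:finite}, such a graph exists for every formula all of whose variants are finitely satisfiable. It does not suffice that the version with bounds $>0$ be satisfiable, as $\F{\geq q}\G{=1}a\wedge\F{\geq q}\G{=1}\neg a$ shows.
\end{example}

\subsection{Satisfiability regions for $\F q,\G1,\vee$}\label{ss:regions}

This section treats unrestricted bounds. The fragment $\F q,\G1,\vee$ of \cite{KR} is built from literals by $\wedge$, $\vee$, $\F{\rhd q}$ and $\G{=1}$.

\begin{definition}[Regions]
In a \emph{parametric formula} $\phi(x_1,\dots,x_k)$, each bound is a rational constant, some $x_i$, or some $1-x_i$. Its \emph{(finite) region} is the set of all real $x\in[0,1]^k$ for which $\phi(x)$ is (finitely) satisfiable.
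\end{definition}

A subset of $[0,1]^k$ is \emph{enumerable} if it is the union of a computable sequence of semialgebraic sets defined over $\mathbb Q$. By $\Sigma^1_1$ we mean the effectively analytic sets \cite{Mos}.

\begin{theorem}\label{thm:regions}
Two sets $A,B\subseteq[0,1]^k$ are the finite region and the region of one parametric PCTL formula iff $A\subseteq B$, the set $A$ is enumerable, and $B$ is $\Sigma^1_1$. The formula can then be chosen in $\F q,\G1,\vee$.
\end{theorem}

The construction passes through constraints that relate a vector to its expected next value. A \emph{linear system} of dimension $d\geq k$ consists of two positive Boolean combinations $\Theta_0(y)$ and $\Theta(y,z)$ of inequalities $\ell\rhd0$, where $\ell$ is affine in $y,z\in\mathbb R^d$ with rational coefficients. An \emph{$x$-solution} is a chain with a map $r\colon S\to[0,1]^d$ such that $\Theta_0(r(s_0))$ holds and, for all $s\in S$,
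\[
\Theta\bigl(r(s),(Pr)(s)\bigr)\qquad\text{and}\qquad r_i(s)=x_i\ \text{ for }i\leq k .
\]

\begin{lemma}\label{lem:system}
Let $k\geq0$. From descriptions of an enumerable set $A$ and a $\Sigma^1_1$ set $B$ in $[0,1]^k$, one can compute a linear system that has an $x$-solution iff $x\in A\cup B$, and a finite one iff $x\in A$.
\end{lemma}
\begin{sketch}
The system simulates a counter program, storing the value $m$ as $(2^{-m},4^{-m})$. The program checks polynomial inequalities in $x$ by tossing coins with biases $x_i$.
\end{sketch}

\begin{lemma}\label{lem:formula}
From a linear system one can compute a parametric $\F q,\G1,\vee$-formula $\psi(x)$ that is (finitely) satisfiable iff there is a (finite) $x$-solution.
\end{lemma}
\begin{sketch}
The states of a solution receive two alternating colours, and each colour has its own absorbing part. The probabilities of the two parts encode $r$ and $Pr$. Lower bounds suffice to force almost all runs into the second part to pass through a state of the next colour.
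\end{sketch}

The two lemmas give the ``if'' part of Theorem~\ref{thm:regions}. The other direction is a definability argument, given in the Appendix.

\begin{corollary}
There is an $\F q,\G1,\vee$-formula $\phi(x)$ with one parameter such that, given a rational $x$, finite satisfiability of $\phi(x)$ is $\Sigma^0_1$-hard and satisfiability is $\Sigma^1_1$-hard. No computable function of $x$ bounds the size of the smallest finite model. In particular, no finite set of graphs serves all finitely satisfiable instances.
\end{corollary}
\begin{proof}
Let $I$ and $I'$ be a $\Sigma^0_1$-complete and a $\Sigma^1_1$-complete set of positive integers. Take $A=\{1/(2m)\mid m\in I\}$ and $B=A\cup\{1/(2m+1)\mid m\in I'\}$. The existence of a model of a given size is decidable, so a computable bound would decide $I$.\qed
\end{proof}

\subsection{Undecidability for bounds close to one}\label{ss:sharp}

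Finally, the exponential in Theorems~\ref{thm:general} and~\ref{thm:finite} cannot be avoided for PCTL.

\begin{theorem}\label{thm:sharp}
There is a constant $c>0$ such that, for PCTL formulae with $\err(\phi)\leq2^{-c|\phi|}$, satisfiability is $\Sigma^1_1$-hard and finite satisfiability is $\Sigma^0_1$-hard.
\end{theorem}
\begin{sketch}
In the construction of Lemma~\ref{lem:formula}, we discard all but a tiny fraction $2\delta$ of the runs in each round. Every constraint on the remaining runs then has a small error. We only need to prevent the model from discarding more. For this, a binary counter chains exponentially many requirements $\X{\geq1-\eps}$, whose bounds multiply to exactly $2\delta$.
\end{sketch}

\section{Discussion, Conclusion, and Future Work}

Neither nesting nor the controlled repeated choice makes PCTL satisfiability undecidable on its own. Undecidability also needs errors large enough to accumulate over exponentially many steps. Below that level, the values of the proper bounds are irrelevant, and the complexity is that of the qualitative logic. With unrestricted bounds, the dependence on their values is limited only by definability.

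We leave three questions open:
\begin{itemize}
\item Our construction gives a graph of doubly exponential size for PCTL. Does exponential size suffice in Theorem~\ref{thm:finite}?
\item Is the doubly exponential gap necessary for PCTL$^*$?
\item Does a gap theorem hold for controller synthesis in Markov decision processes? Our proof repeats loops at will, which a controller cannot always do.
\end{itemize}

\appendix
\section{Full Proofs}

\subsection{Satisfiability for bounds close to one}

\begin{proofof}{Lemma~\ref{lem:mark}}
Let $R_0$ be an identity element. For $i<t$, call a profile $(v_i,Y,K,v_t)$ over $U$ an \emph{$(i,t)$-bridge} if
\[
R_iY=R_t\qquad\text{and}\qquad D_i\cdot Y\cup K\subseteq D_t .
\]
We need a $(0,t)$-bridge. The product of an $(i,j)$-bridge and a $(j,t)$-bridge is an $(i,t)$-bridge. So it suffices to construct a $(t-1,t)$-bridge for each $t$, which we do by induction. If $t$ is marked, then $\langle v_{t-1},v_t\rangle$ is one.

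Otherwise, let $i<t$ be the first position with the same triple as $t$. It is marked, so $v_i=v_t$, $R_i=R_t$ and $D_i=D_t^+$. Let $y=(v_t,Y,K,v_t)$ be the product of an $(i,t-1)$-bridge and $\langle v_{t-1},v_t\rangle$, where the first factor is omitted if $i=t-1$. Then
\[
R_tY=R_t,\qquad K\subseteq D_t^+,\qquad D_t^+\cdot Y=D_i\cdot Y\subseteq D_{t-1}\cdot R(v_t)=D_t\subseteq D_t^+ .
\]
Choose $j\geq1$ such that $E=Y^j$ is idempotent, and write $y^j=(v_t,E,K',v_t)$. The relations above give $R_tE=R_t$, $K'\subseteq D_t^+$ and $D_t^+\cdot E\subseteq D_t$. Now consider
\[
\langle v_{t-1},v_t\rangle\,(y^j)^\sharp=\bigl(v_{t-1},\;R(v_t)E,\;(H_{v_t}\cdot R(v_t)\cup K')\cdot E,\;v_t\bigr).
\]
We have $R_{t-1}R(v_t)E=R_t$. Both $D_{t-1}\cdot R(v_t)E$ and the third component are contained in $D_t^+\cdot E$, hence in $D_t$. So this profile is a $(t-1,t)$-bridge.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:sound}}
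Take a model of $\phi[\eps]$. Give each state $s$ the type consisting of the subformulae true in $s$. Let $A(s)$ be the set of all $p\in Q$ such that the word of types of a run from $s$ almost surely avoids $\{p\}$. The type and $A(s)$ form a node. If $P(s,t)>0$, there is an edge from the node of $s$ to that of $t$. Let $U$ be the set of nodes that occur. One of them contains $\phi[\eps]$, and we show that all are supported.

\emph{Step 1: typical paths.} Call a path $v_0v_1\cdots$ in $U$ \emph{good} if $v_iv_{i+1}\cdots$ avoids $H_{v_i}$ for $i=0$ and for every marked $i$. For each $j\leq N$, the $j$th marked position is a stopping time, possibly infinite. By the strong Markov property, the condition fails there with probability at most $n\eps$. The same bound holds for $i=0$. Hence the path of a run from any state is good with probability at least $1-(N+1)n\eps\geq1/2$.

A suffix of a path is regarded as a path of its own, with its own marked positions. Let $Z_m$ be the event that some suffix starting at a position $\geq m$ is good. Given any history of more than $m$ states, $Z_m$ has probability at least $1/2$. By Lemma~\ref{lem:levy}, it holds almost surely.

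Call a path \emph{typical} if it has infinitely many good suffixes and each suffix $v_iv_{i+1}\cdots$ avoids $A_{v_i}$. From every state, almost all runs have typical paths. Suffixes of typical paths are typical.

\emph{Step 2: for a good typical path $v_0v_1\cdots$, some lasso from $v_0$ protects every set avoided by $v_1v_2\cdots$.} Apply Ramsey's theorem to the positions at which good suffixes start. We obtain such positions $1\leq t_1<t_2<\cdots$, a node $v$ and a matrix $E$ with $v_{t_i}=v$ and $R(v_{t_i+1}\cdots v_{t_j})=E$ for all $i<j$. Then $E$ is idempotent, and each word $w_i=v_{t_i+1}v_{t_i+2}\cdots$ avoids exactly the subsets of $\safe(E)$.

Lemma~\ref{lem:mark} gives a profile $(v_0,R_{t_1},K,v)$ with $K\subseteq D_{t_1}$. Since the path is good, $w_1$ avoids $D_{t_1}$ by~\eqref{eq:D}. Hence $K\subseteq\safe(E)$. The same argument for the good suffix starting at $t_1$, read up to $t_2$, gives a profile $(v,E,K',v)$ such that $w_2$ avoids $K'$. Hence $K'\subseteq\safe(E)$. Since the path is typical, $w_1$ avoids $A_v\cdot R(v)$. So the two profiles form a lasso. If $v_1v_2\cdots$ avoids $B$, then $w_1$ avoids $B\cdot R_{t_1}$, and the lasso protects $B$.

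\emph{Step 3: support.} Let $u$ be the node of a state $s$. Some run from $s$ has a good typical path. This path avoids $H_u$, so Step~2 gives (S1). If $\PP{>0}\Phi\in\tau_u$, then some run from $s$ has a typical path $v_0v_1\cdots$ that avoids $\{p_\Phi\}$. Choose $m$ such that the suffix starting at $m$ is good. The word $v_{m+1}v_{m+2}\cdots$ avoids $\{p_\Phi\}\cdot R(v_0\cdots v_m)$, so Step~2 for this suffix gives (S2).
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:build}}
Let $U$ be a certificate and $\eta\in(0,1)$.

\emph{Step 1: blocks.} For each profile $(u,R,K,v)$ over $U$ we construct a \emph{block}. This is a finite chain whose states are labelled with nodes, with an entry state and with transitions to an unlabelled exit. Its graph does not depend on $\eta$, its probabilities are integer polynomials in $\eta$, and it has the following properties.
\begin{description}
\item[(B1)] Every state is reachable from the entry and reaches the exit almost surely.
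\item[(B2)] If a path from the entry to the exit reads $z$, then $uz$ is a path in $U$ that ends in $v$, and $R(z)=R$.
\item[(B3)] Let $s$ be a state with label $w$, and let $z$ be the random word read from $s$, inclusive, to the exit. The probability of $H_w\cdot R(z)\subseteq K$ tends to $1$ as $\eta\to0$.
\end{description}
We follow a fixed derivation of the profile. For $\langle u,v\rangle$, take one state labelled $v$ that exits at once. For a product, redirect the exit of the first block to the entry of the second. In both cases the properties follow directly from the definitions.

For $e^\sharp$ with $e=(u,E,K,u)$, take the block of $e$. Whenever it would exit, let it return to its entry with probability $1-\eta$ and exit with probability $\eta$. Then (B1) is clear, and (B2) holds because $E$ is idempotent. For (B3), with probability tending to $1$, the current round maps $H_w$ into $K$ and at least one more round follows. The further rounds have total matrix $E$, so $H_w\cdot R(z)\subseteq K\cdot E$.

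\emph{Step 2: a finite chain.} For each lasso over $U$, form a \emph{gadget} that runs the block of the first profile once and then the block of the second profile forever. For each $u\in U$, add a \emph{hub}, a state labelled $u$ that moves to the entry of the gadget of a lasso witnessing (S1). Let $M_\eta$ consist of all gadgets and hubs. Its transitions follow edges between nodes. We claim that in $M_\eta$:
\begin{description}
\item[(G1)] From a state labelled $w$, the word read avoids $A_w$ almost surely.
\item[(G2)] From a state labelled $w$, it avoids $H_w$ with probability tending to $1$ as $\eta\to0$.
\item[(G3)] From the entry of a gadget, it almost surely avoids every set protected by the lasso.
\end{description}
Consider the gadget of a lasso $(u,R,K,v),(v,E,K',v)$. The word read is almost surely $zz_1z_2\cdots$, where $z$ finishes the current block and $R(z_i)=E$ for all $i$. It avoids a set $B$ iff $B\cdot R(z)\subseteq\safe(E)$. As $z$ is a path ending in $v$, we have $A_w\cdot R(z)\subseteq A_v\cdot R(v)$, which gives (G1). Property (G2) follows from (B3) and $K\cup K'\subseteq\safe(E)$, and (G3) follows from (B2). For a hub, (G1) follows from the definition of edges, and (G2) follows from (S1) and (G3).

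\emph{Step 3: jumps.} From any state labelled $u$, a \emph{jump} may lead to the hub of any successor of $u$ in $U$, or to the entry of the gadget of any lasso from $u$. By (S1) there is at least one jump, and jumps also follow edges.

Choose $\eta$ so that all probabilities in (G2) are at least $1-\eps/2$, and put $\theta_t=\eps2^{-t-2}$. The model has states $(s,t)$ with $s$ in $M_\eta$ and $t\geq0$. Each step increases $t$ by one and tosses an independent coin. With probability $\theta_t$ it makes a uniformly chosen jump, and otherwise it moves as $M_\eta$ does. The state $(s,t)$ carries the type of the label of $s$. We verify the hypothesis of Lemma~\ref{lem:types} at a state labelled $u$.
\begin{itemize}
\item Let $\PP{\geq1-\eps}\Phi\in\tau_u$. With probability at least $1-\eps/2$ there is no jump, and conditioned on this the run is distributed as in $M_\eta$. By (G2), $\Phi$ has probability at least $(1-\eps/2)^2\geq1-\eps$.
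\item Let $\PP{=1}\Phi\in\tau_u$. By the Borel--Cantelli lemma, the set of jump times is almost surely finite. Condition on this set. After the last jump, or from the start if there is none, the run is distributed as in $M_\eta$. By (G1), this suffix almost surely avoids $A_w$, where $w$ is its first node. The preceding part follows edges and so maps $A_u$ into $A_w$. Hence the whole word avoids $A_u$, which contains $p_\Phi$.
\item Let $\PP{>0}\Phi\in\tau_u$, and take the path and the lasso from (S2). With positive probability, the run jumps through the hubs of $u_1,\dots,u_m$, jumps to the entry of the gadget of the lasso, and never jumps again. By (G3), its word then almost surely avoids $\{p_\Phi\}$.
\end{itemize}
So the hub of a node containing $\phi[\eps]$ satisfies $\phi[\eps]$ at time $0$.
\end{proofof}

\subsection{Finite satisfiability for bounds close to one}

\begin{proofof}{Lemma~\ref{lem:finitary}}
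Working bottom-up, replace each original subformula $\Phi\W\Psi$ with $\Phi\U{}(\Psi\vee\chi)$, where $\chi=\G{=1}\PP{=1}\Phi$. If $\Phi$ is a state formula, use the equivalent $\chi=\G{=1}\Phi$, so that PCTL is preserved. Each replacement adds a constant number of distinct subformulae and no new proper bound. The result is finitary.

Recall that $\Phi\W\Psi$ means $(\Phi\U{}\Psi)\vee\G{}\Phi$. It therefore suffices to show that $\G{}\Phi$ and $\Phi\U{}\chi$ agree on almost all runs from each state of a finite chain. They then also agree almost surely on all suffixes.

From a state satisfying $\chi$, almost all runs satisfy $\G{}\Phi$. This gives one direction. For the other, consider a BSCC with a state that violates $\PP{=1}\Phi$. From all states of this BSCC, the probability that $\G{}\Phi$ fails is bounded away from $0$. By Lemma~\ref{lem:levy}, almost no run entering the BSCC satisfies $\G{}\Phi$. So almost every run satisfying $\G{}\Phi$ enters a BSCC whose states all satisfy $\PP{=1}\Phi$, and hence $\chi$.
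\end{proofof}

\begin{proofof}{Lemma~\ref{lem:homog}}
Take $M_\eta$ and the jumps from the proof of Lemma~\ref{lem:build}, with rational $\eta$ chosen as there. Let $M_{\eta,\theta}$ be the finite chain that makes a uniformly chosen jump with constant probability $\theta\in(0,1)$ and otherwise moves as $M_\eta$ does. Its graph is computable and independent of $\eta$ and $\theta$. Its finite paths from $s$ are exactly the projections of the finite paths from $(s,0)$ in the infinite model, for which we have verified the hypothesis of Lemma~\ref{lem:types}. We now verify that hypothesis for $M_{\eta,\theta}$.

Every word satisfying an open formula $\Phi$ has a \emph{witness}, a finite prefix all of whose extensions satisfy $\Phi$, and the witnesses form a regular language \cite{KV}. Requirements $\G{=1}\psi$ and $\PP{>0}\Phi$ therefore depend only on the finite paths, and they carry over from the infinite model.

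Let $\PP{=1}\Phi$ with open $\Phi$ be required at $s$. It is met in the infinite model, so every finite path from $s$ extends to a witness. Consider the product of $M_{\eta,\theta}$ with a deterministic finite automaton for the witnesses. It is finite, and each of its reachable states can reach an accepting one. Hence a witness occurs almost surely.

Let $\PP{\geq1-\eps}\Phi$ be required at $s$. In $M_\eta$, the open formula $\Phi$ has probability at least $1-\eps/2$. So for some $m$, a witness occurs within $m$ steps with probability greater than $1-\eps$. In $M_{\eta,\theta}$ this probability is a polynomial in $\theta$, whose value at $0$ is the one in $M_\eta$. There are finitely many states and requirements, so every sufficiently small rational $\theta>0$ works.
\end{proofof}

\subsection{Satisfiability regions for $\F q,\G1,\vee$}

We call the coordinates of $r$ \emph{registers}.

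\begin{proofof}{Lemma~\ref{lem:system}}
\emph{Step 1: a program.} Consider nondeterministic counter programs, with increments, guarded decrements and zero tests, whose counters start at zero. They can perform any computation \cite{Minsky}. Some locations are accepting. An additional instruction \emph{assert} claims $p(x)\geq0$, where $p\in\mathbb Z[x_1,\dots,x_k]$ is coded in a fixed counter. A computation is \emph{successful for $x$} if it accepts infinitely often and all its claims are true.

We have $p>0$ iff $mp-1\geq0$ for some positive integer $m$. Hence $A=\bigcup_jA_j$, where $A_j$ is defined by a finite list of inequalities $p\geq0$ that is computable from $j$. By the normal form for $\Sigma^1_1$ sets \cite{Mos}, there is a decidable tree $T$ with the following property: $x\in B$ iff $T$ has an infinite branch $(I_1,m_1)(I_2,m_2)\cdots$ with $x\in I_j$ for all $j$. Here $m_j\in\mathbb N$, and the $I_j$ are nested closed dyadic cubes of side $2^{-j}$.

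Our program chooses one of two options. In the first, it guesses $j$, asserts the inequalities of $A_j$, and enters an accepting self-loop. In the second, it performs rounds $j=1,2,\dots$ and keeps $j$ in a counter. In round $j$ it guesses $(I_j,m_j)$, checks that the sequence so far is in $T$, asserts the inequalities of $I_j$, and accepts once. A failed check leads to a non-accepting loop. There is a successful computation iff $x\in A\cup B$. There is one with bounded counters iff $x\in A$, and it then ends in a self-loop.

To check assertions, we use a subroutine without nondeterminism that tosses coins with biases $1/2,x_1,\dots,x_k$. It writes $p$ as a sum of $2^h$ terms, each of them $0$ or a monomial with coefficient $\pm1$, and picks a term uniformly. It tosses one coin for each factor $x_i$ of the term. If the term is nonzero and all coins show heads, it answers \emph{yes} for sign $+$ and \emph{no} for sign $-$. Otherwise it answers by a fair coin. For each input the running time is bounded, and \emph{yes} has probability $1/2+p(x)/2^{h+1}$.

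\emph{Step 2: three matrices.} We may use constraints $\Theta(r,P_1r,P_2r,P_3r)$ with three stochastic matrices on one state space. To reduce this to one matrix, add registers $\chi_j$ and vectors of registers $r^{(j)}$ for $j=1,2,3$. Require, by a disjunction of three cases, that one $\chi_j$ is $1$, the others are $0$, and $r^{(j)}=\chi_jr$ for all $j$. Require further $P\chi_j=1/3$ and $\Theta(r,3Pr^{(1)},3Pr^{(2)},3Pr^{(3)})$.

A solution of this system yields the matrices $P_j(s,t)=3P(s,t)\chi_j(t)$. Conversely, three matrices yield a solution on $S\times\{1,2,3\}$, in which $(s,i)$ moves to $(t,j)$ with probability $P_j(s,t)/3$. Both translations preserve finiteness.

\emph{Step 3: the system.} The locations are those of the program, those of the subroutine, and a location \emph{idle}. The registers are $x_1,\dots,x_k$, a flag $[l]$ for each location $l$, a pair $(z,Z)$ for each counter, and two more registers $f$ and $u$. Initially, the flag of the initial location is $1$ and all pairs are $(1,1)$. At every state we require:
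\begin{enumerate}
\item One flag is $1$ and the others are $0$.
\item For each counter, $z=Z=1$ or $P_3(z,Z)=(2z,4Z)$.
\item Except at \emph{idle}, \emph{yes} and \emph{no}, the matrix $P_1$ executes one available instruction. Zero tests are expressed by $z=1$ and $z<1$. The target $l$ satisfies $P_1[l]=1$. A coin with bias $b$ has distinct targets $l,l'$ with $P_1[l]=b$ and $P_1[l']=1-b$. For each counter, $P_1(z,Z)$ is $(z/2,Z/4)$, $(2z,4Z)$ or $(z,Z)$, according to whether it is incremented, decremented or unchanged.
\item At program locations, $f>0$. At non-accepting ones, also $P_1f=2f$.
\item At \emph{yes}, $u=1$. At \emph{no}, $u=0$. Elsewhere in the subroutine, $u=P_1u$.
\item At an assertion, $P_2[l]=1$ for the first location $l$ of the subroutine, $P_2(z,Z)=(z,Z)$ for each counter, and $P_2u\geq1/2$.
\end{enumerate}
This is a finite disjunction of conjunctions of linear constraints.

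\emph{Step 4: correctness.} Take an $x$-solution and a counter, and let $\Delta$ be the supremum of $z^2-Z$ over all states. By item~2, each state has $z=Z=1$ or
\[
4(z^2-Z)=(P_3z)^2-P_3Z\leq P_3(z^2-Z)\leq\Delta .
\]
So $\Delta\leq\max(0,\Delta/4)$, and $Z\geq z^2$ everywhere. Now suppose that $P_j(z,Z)=(a,a^2)$ at a state $s$. Then $(z-a)^2+(Z-z^2)$ is nonnegative and has $P_j$-expectation $0$ at $s$. Hence all $P_j$-successors of $s$ have $(z,Z)=(a,a^2)$.

Say that $(2^{-m},4^{-m})$ codes the value $m$. By the above, if a state codes a configuration to which item~3 applies, then all its $P_1$-successors code successor configurations, and coins have the correct probabilities. At the start of a subroutine call, $u$ is therefore the probability of \emph{yes}, and item~6 makes the assertion true. By item~4 and $f\leq1$, from every state at a program location some $P_1$-path leads to an accepting location. Concatenating such paths gives a successful computation. If the solution is finite, its counters are bounded.

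Conversely, take a successful computation. As states, use its positions, the configurations of all its subroutine calls, and the idle configurations whose counter values are componentwise at most those of one of these. Define $P_1$ and $P_2$ as items~3 and~6 prescribe. Let $P_3$ move to \emph{idle} and decrement all positive counters. Let all unspecified rows be self-loops. At a position of the computation, let $f=2^{-m}$, where $m\geq0$ is the distance to the next accepting position. In the subroutine, let $u$ be the probability of \emph{yes}. Set the remaining values of $f$ and $u$ to $0$. This is an $x$-solution. If the computation ends in a self-loop, identifying its final positions makes the solution finite.
\end{proofof}

\begin{proofof}{Lemma~\ref{lem:formula}}
The construction has a rational parameter $\delta\in(0,1/2]$. For this lemma we take $\delta=1/2$. For $k=0$ the argument works for every $\delta$, which we use in the proof of Theorem~\ref{thm:sharp}. Put
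\[
\alpha=\frac{\delta}{1-\delta^2},\qquad\beta=\delta\alpha,\qquad\rho=\alpha+\beta=\frac{\delta}{1-\delta}\leq2\delta .
\]
After an affine substitution, we may assume that the system confines every register $r_i$ with $i>k$ to $[1/4,3/4]$.

\emph{Step 1: the formula.} Write each affine function in $\Theta_0$ and $\Theta$ as $\ell(y,z)=\ell_1(y)+\ell_2(z)$, and let
\[
w_\ell(y)=\delta/2+\lambda\,\ell_1(y)/\alpha,\qquad w'_\ell(y)=\delta/2+\lambda\,\ell_2(y)/\beta .
\]
Here $\lambda>0$ is a rational so small that all these values lie in $(0,\delta)$ for $y\in\{0,1\}^d$.

For the colours $\sigma\in\{0,1\}$, with $\bar\sigma=1-\sigma$, we use propositions $\live_\sigma$, $\done_\sigma$ and $\mathit{off}$, called \emph{tags}. We also use propositions $b_1,\dots,b_d$ and $g_{\ell,\sigma}$. Let $\mathit{Excl}$ say that at most one tag holds, and let $b=y$ say that the $b_i$ have the truth values $y_i$. Define
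\begin{align*}
\Off={}&\G{=1}\mathit{off},\\
\Done_\sigma={}&\bigvee_{y\in\{0,1\}^d}\Bigl(\G{=1}(\done_\sigma\wedge b=y)\wedge{}\\
&\qquad\bigwedge_\ell\bigl(\F{\geq1-w_\ell(y)}\G{=1}\neg g_{\ell,\sigma}\wedge\F{\geq1-w'_\ell(y)}\G{=1}\neg g_{\ell,\bar\sigma}\bigr)\Bigr),\\
\Frame_\sigma={}&\F{\geq\alpha}\Done_\sigma\wedge\F{\geq\beta}\Done_{\bar\sigma}\wedge\F{\geq1-\rho}\Off\wedge\F{\geq\delta}\live_{\bar\sigma},\\
\mathit{Par}={}&\bigwedge_{i\leq k}\bigl(\F{\geq x_i}\G{=1}b_i\wedge\F{\geq1-x_i}\G{=1}\neg b_i\bigr).
\end{align*}
Obtain $\Theta^\sigma$ and $\Theta_0^\sigma$ from $\Theta$ and $\Theta_0$ by replacing each inequality $\ell\rhd0$ with
\[
\F{\rhd\,1-\rho+\rho\delta/2}(\Off\vee\G{=1}g_{\ell,\sigma}).
\]
The formula is
\[
\psi=\live_0\wedge\Theta_0^0\wedge\G{=1}\Bigl(\mathit{Excl}\wedge\bigwedge_\sigma\bigl(\live_\sigma\to(\Frame_\sigma\wedge\Theta^\sigma\wedge\mathit{Par})\bigr)\Bigr).
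\]

\emph{Step 2: from a model to a solution.} Assume that all states are reachable. A formula $\G{=1}\xi$ that holds in a state also holds in its successors. So the events $\F{}\Done_0$, $\F{}\Done_1$ and $\F{}\Off$ are disjoint. Let $s$ satisfy $\live_\sigma$. The first three bounds of $\Frame_\sigma$ sum to $1$, so they hold with equality at $s$.

From each state with tag $\live_{\bar\sigma}$, the event $\F{}\Done_{\bar\sigma}$ has probability $\alpha$. Hence $\alpha\,\pr_s(\F{}\live_{\bar\sigma})\leq\beta=\delta\alpha$. By the fourth bound, equality holds. Thus $\pr_s(\F{}\live_{\bar\sigma})=\delta$, and almost every run from $s$ that reaches $\Done_{\bar\sigma}$ visits $\live_{\bar\sigma}$ first.

The states of the solution are those with a tag $\live_0$ or $\live_1$. Let $\delta P'(s,t)$ be the probability that $t$ is the first state with tag $\live_{\bar\sigma}$ on a run from $s$. Then $P'$ is stochastic. Define $r$ by the first of the following equations; the second then follows from the previous paragraph:
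\begin{equation}\label{eq:reg}
\pr_s\bigl(\F{}(\Done_\sigma\wedge b_i)\bigr)=\alpha\,r_i(s),\qquad
\pr_s\bigl(\F{}(\Done_{\bar\sigma}\wedge b_i)\bigr)=\beta\,(P'r_i)(s).
\end{equation}
Consider the first state of a run that satisfies $\Done_0\vee\Done_1$, and let $b=y$ there. The values of the $b_i$ do not change afterwards. If the run satisfies $\F{}\G{=1}g_{\ell,\sigma}$, so does its suffix from this state. That has probability at most $w_\ell(y)$ if the state satisfies $\Done_\sigma$, and at most $w'_\ell(y)$ otherwise. Since $w_\ell$ and $w'_\ell$ are affine, \eqref{eq:reg} gives
\begin{equation}\label{eq:ineq}
\pr_s\bigl(\F{}(\Off\vee\G{=1}g_{\ell,\sigma})\bigr)\leq1-\rho+\rho\delta/2+\lambda\,\ell\bigl(r(s),(P'r)(s)\bigr).
\end{equation}
So $\Theta$ holds at $s$, and $\Theta_0$ holds initially. Finally, let $i\leq k$, so that $\delta=1/2$ and $\rho=1$. Then $\mathit{Par}$ gives $\frac23r_i+\frac13P'r_i=x_i$, that is, $r_i-x_i=-\frac12P'(r_i-x_i)$. Taking suprema of absolute values yields $r_i=x_i$.

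\emph{Step 3: from a solution to a model.} Given an $x$-solution, let
\[
\mu=(r-\delta^2P^2r)/(1-\delta^2).
\]
Its values lie in $[0,1]^d$, because each register is constant or lies in $[1/4,3/4]$. The model has states $(s,\sigma)$ labelled $\{\live_\sigma\}$ and starts in $(s_0,0)$. From $(s,\sigma)$ it moves
\begin{itemize}
\item with probability $\delta P(s,t)$ to $(t,\bar\sigma)$,
\item with probability $1-2\delta$ to an absorbing state labelled $\{\mathit{off}\}$,
\item with probability $\delta$ to a state with tag $\done_\sigma$ and $b=y$, where the bits $y_i$ are drawn independently with means $\mu_i(s)$.
\end{itemize}
A state of the last kind satisfies none of the propositions $g$. It moves to an absorbing state with the same tag and bits, in which each $g_{\ell,\sigma}$ holds with probability $w_\ell(y)$ and each $g_{\ell,\bar\sigma}$ with probability $w'_\ell(y)$. So it satisfies $\Done_\sigma$.

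Summing geometric series gives $\Frame_\sigma$ at $(s,\sigma)$. The sum $\delta\sum_{j\geq0}\delta^{2j}P^{2j}\mu$ telescopes to $\alpha r$, so \eqref{eq:reg} holds with $P'=P$. Moreover, \eqref{eq:ineq} holds with equality. Hence the chain is a model of $\psi$. It is finite if the solution is.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:regions}}
Sufficiency follows from Lemmas~\ref{lem:system} and~\ref{lem:formula}. For necessity, $A\subseteq B$ is clear.

Fix a finite graph and an assignment of subformulae to its states. The probability of each path subformula is then determined by a system of linear equations whose coefficients are the transition probabilities \cite{BK}. So the existence of transition probabilities that make the assignment correct is a first-order property of $x$ over the reals. By quantifier elimination, it defines a computable semialgebraic set. Enumerating the graphs and the assignments that put $\phi$ at the initial state shows that $A$ is enumerable.

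A countable chain with an assignment of subformulae can be coded by a function $\mathbb N\to\mathbb N$. The probability of each path subformula, or of its negation, is a supremum of finite sums of products of transition probabilities. So correctness of the assignment is arithmetical in the code and $x$. Quantifying the code existentially shows that $B$ is $\Sigma^1_1$.
\end{proofof}

\subsection{Undecidability for bounds close to one}

\begin{proofof}{Theorem~\ref{thm:sharp}}
Let $k=0$, so that $[0,1]^k$ is a point. Given a description, nonemptiness of an enumerable set is $\Sigma^0_1$-hard, and nonemptiness of a $\Sigma^1_1$ set is $\Sigma^1_1$-hard. By Lemma~\ref{lem:system}, the same holds for finite solvability and solvability of linear systems without parameters. We reduce from these problems.

For $j\geq1$, to be chosen later, put
\[
\eps=2^{-j},\qquad J=4^j-1,\qquad\delta=\tfrac12(1-\eps)^J .
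\]
Then $2\delta\leq1/(1+\eps J)\leq\eps$. Take the formula $\psi$ from the proof of Lemma~\ref{lem:formula} for this $\delta$. Its size is at most a computable number $n_0$ that depends only on the system. All its proper bounds outside $\Frame_0$ and $\Frame_1$ are at least $1-2\delta$.

Delete the two formulae $\Frame_\sigma$. Add tags $\wait_0$ and $\wait_1$, extend $\mathit{Excl}$ to them, and add $2j$ propositions for a binary counter $\mathit{cnt}\in\{0,\dots,J\}$. Under the outer $\G{=1}$, add for both colours
\begin{align*}
\live_\sigma\to{}&\X{=1}(\wait_\sigma\wedge\mathit{cnt}=0)\wedge\G{\geq1-\delta}\neg\live_{\bar\sigma}\\
&\wedge\bigl(\neg\done_\sigma\U{\geq1-\delta}(\Off\vee\live_{\bar\sigma})\bigr),\\
(\wait_\sigma\wedge\mathit{cnt}<J)\to{}&\X{\geq1-\eps}\wait_\sigma\wedge\X{=1}(\wait_\sigma\vee\Off)\wedge\mathit{Inc}_\sigma,\\
(\wait_\sigma\wedge\mathit{cnt}=J)\to{}&\X{=1}(\Done_\sigma\vee\live_{\bar\sigma}).
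\end{align*}
Here $\mathit{Inc}_\sigma$ says, bit by bit and using $\X{=1}$, that all successors with tag $\wait_\sigma$ carry the value $\mathit{cnt}+1$. The carry conditions share their subformulae, so $\mathit{Inc}_\sigma$ has size $O(j)$.

The resulting formula $\psi'$ has error at most $2^{-j}$ and size at most $n_0+Dj$, for an absolute constant $D$. Choosing $j=n_0$ gives $\err(\psi')\leq2^{-c|\psi'|}$ with $c=1/(D+1)$.

We show that $\psi'$ implies $\psi$. A run from a state with tag $\live_\sigma$ passes through states with tag $\wait_\sigma$ and then reaches $\Off$, $\Done_\sigma$ or $\live_{\bar\sigma}$. The last two outcomes have total probability at least $(1-\eps)^J=2\delta$. By the first rule, each of them has probability at most $\delta$. So the three outcomes have probabilities exactly $1-2\delta$, $\delta$ and $\delta$. This holds in every round, and summing geometric series gives $\Frame_\sigma$. Hence a (finite) model of $\psi'$ yields a (finite) solution.

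Conversely, take the model built from a solution in the proof of Lemma~\ref{lem:formula}. Let each $(s,\sigma)$ move to the first of $J+1$ new states with tag $\wait_\sigma$ and counter values $0,\dots,J$. Each of these but the last advances with probability $1-\eps$ and otherwise moves to the state labelled $\{\mathit{off}\}$. The last one takes the former transitions of $(s,\sigma)$ to states with tags $\done_\sigma$ and $\live_{\bar\sigma}$, with their probabilities divided by $2\delta$. The new rules hold, and the reachability probabilities between the old states are unchanged. So this is a model of $\psi'$, and it is finite if the solution is.
\end{proofof}

\end{document}
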